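\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\rank}{\operatorname{rank}}

\title{Which nodes to excite, and with how many sinusoids:\\ a path condition for the direct identification of a module\\ in a dynamical network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how rich the external signal at each node of a dynamical network must be for the direct method to identify a module consistently with an FIR, ARX or ARMAX model. Each excited node receives either a broadband signal or its own sum of sinusoids. The answer is a maximum flow in the time-unrolled graph of the network, in which each parameter needs one path and each sinusoid supplies two. For networks whose module polynomials have prescribed degrees and free coefficients, this condition is necessary and sufficient, for almost all coefficients and frequencies, in two cases. The first is when at most two nodes carry sinusoids. The second is when every module has a finite zero and every node is reached by a broadband signal; this reachability is automatic in a strongly connected network. A four-node example shows that the condition can be insufficient when three nodes carry sinusoids and the modules have no zeros. For arbitrary stable networks and almost all frequencies we give a necessary and a sufficient rank condition that differ by one lag of the model.
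\end{abstract}

\section{Introduction}

This paper deals with experiment design for the identification of one module of a dynamical network by the direct prediction error method. The difficulty is that the regressor of this method consists of internal node signals, whereas the user can only choose the external ones.

In \cite{VdH13} the direct method was shown to be consistent when the node signals involved have a positive definite spectral density. The translation of this requirement into conditions on the external signals was left open. For a single loop, the richness that the external signal needs for a model of given order was determined in \cite{GBBM09}, and these tools were applied to a three-node network in \cite{GB15}. Gevers, Bazanella and da Silva \cite{GBS18} observed on a 20-node network that one excitation signal can suffice for a node with four in-neighbours, and that the successful locations are hard to predict. They noted that no general result was available and that the analysis called for knowledge of the whole network. They therefore proposed an indirect method, which excites a complete neighbourhood of the module.

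Two kinds of results have appeared since. Vertex-disjoint paths from the excited nodes to the predictor inputs generically guarantee a positive definite spectrum \cite{VR20,HMA26}. This takes at least as many broadband signals as there are inputs, and it is not necessary for models of finite order. The work closest to ours is \cite{BCVH23}, which follows the open-loop analysis of \cite{CBBM20}. It gives a sufficient condition on the topology, and a necessary and sufficient condition in the form of a rank test on a matrix of coefficients. To our knowledge, no necessary and sufficient condition in terms of the graph, the orders and the numbers of sinusoids has been published.

We are thus left with three questions:
\begin{itemize}
\item which sets of excited nodes are sufficient for a model of given order?
\item how many sinusoids must each of them receive?
\item how much of the network must be known to decide this?
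\end{itemize}
We answer them with one graph invariant, for networks whose module polynomials have prescribed degrees and generic coefficients, excited at generic frequencies. The answer is exact if at most two nodes carry sinusoids. It is exact for any number of such nodes if the modules have zeros and a broadband signal reaches every node. In the remaining cases it is exact up to one lag of the model.

The main obstacle has no counterpart in a single loop. A real sinusoid excites the network at two points $\zeta$ and $1/\zeta$, which cannot be chosen independently. With independent points, the rank of the regressor would follow from the broadband ranks by the generic form of Rado's theorem \cite{Rado42,Lovasz77}. With paired points that formula can fail for every choice of coefficients and frequencies. We prove that the zeros of the modules restore it.

Section~\ref{sec:problem} describes the networks and the experiments, and section~\ref{sec:direct} reduces consistency to a rank condition. Section~\ref{sec:case} exhibits the obstacle on a small network. The results are stated and proved in section~\ref{sec:new} and applied to that network in section~\ref{sec:revisited}. An auxiliary lemma on polynomial matrices is proved in the Appendix.

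\section{Problem statement}\label{sec:problem}

We consider $L$ node signals that satisfy
\begin{equation}\label{eq:net}
w_l(t)=\sum_{k\in N_l^-}G_{lk}(q)\,w_k(t)+r_l(t)+v_l(t),\qquad G_{lk}(q)=\frac{B_{lk}(q)}{A_l(q)} .
\end{equation}
Here $q$ is the forward shift, $N_l^-\not\ni l$ is the set of in-neighbours of node $l$, $r_l$ is an excitation signal and $v_l$ is a noise. The polynomial $A_l$ is monic of degree $n_l\ge0$, and $B_{lk}$ has degree $m_{lk}\le n_l$. The module to be identified is $G_{ji}$.

The graph and the degrees are given. The coefficients are free, except as specified below for node $j$. Thus the delays $n_l-m_{lk}$ are arbitrary, but no pole or zero is fixed at the origin. Modules that do not enter $j$ may also have individual denominators, as in \cite{HGB19}. To obtain this, one inserts an unexcited node at the output of each such module and takes $n_l=0$ at the node that adds these outputs.

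Let $P$ be the polynomial matrix with entries $P_{ll}=A_l$ and $P_{lk}=-B_{lk}$, and let $u_l=r_l+v_l$. Then \eqref{eq:net} reads $Pw=\operatorname{diag}(A_l)\,u$.

\begin{assumption}\label{ass}
The network and the experiment satisfy the following.
\begin{enumerate}
\item Every cycle contains an edge with $m_{lk}<n_l$.
\item The roots of $\det P$ lie in the open unit disc.
\item The signals $u_l$ are quasi-stationary and mutually uncorrelated. At the \emph{broadband} nodes $s\in\cV$, the spectrum of $u_s$ is positive almost everywhere. At the \emph{multisine} nodes $s\in\cR$, $u_s$ is a sum of $\rho_s$ sinusoids with nonzero amplitudes; all the frequencies used in the network are distinct and lie in $(0,\pi)$. At the other nodes $u_l=0$.
\item $j\in\cV$, $r_j=0$ and $v_j=(C/A_j)e$. Here $e$ is white noise independent of the other external signals, and $C$ is monic and stable of degree $n_j$. Either $C$ is free (ARMAX), or $C=q^{n_j}$ (ARX), or $A_j=C=q^{n_j}$ (FIR).
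\end{enumerate}
\end{assumption}

By item 1, each principal minor $\det P_{YY}$ is monic of degree $\sum_{l\in Y}n_l$. We write $\rho(S)=\sum_{s\in S}\rho_s$, with $\rho_s=0$ outside $\cR$.

The coefficients are called \emph{generic} if the free ones are algebraically independent over $\mathbb Q$. The frequencies are called \emph{generic} if the points $\zeta=e^{\mathrm i\omega}$ are algebraically independent over the field generated by the coefficients. Each property holds outside a set of measure zero. We shall often use the following fact. A matrix that depends rationally on some parameters has the same rank at all algebraically independent values of these parameters, and its rank is no larger at any other value.

\section{Background -- The direct method}\label{sec:direct}

The direct method estimates the free coefficients $\theta$ of $A_j$, $B_{jk}$ and $C$ by minimizing the energy of
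\[
\varepsilon(t,\theta)=C(q,\theta)^{-1}\Big[A_j(q,\theta)w_j(t)-\sum_{k\in N_j^-}B_{jk}(q,\theta)w_k(t)\Big].
\]
The minimization is over a compact set that contains the true $\theta^0$ in its interior and on which $C$ is stable. We assume the usual regularity conditions, under which the estimate converges with probability one to the set of minimizers of $\bar E\varepsilon^2$ \cite[Theorem 8.2]{Ljung99}.

Define the \emph{window lengths} $\ell_k=m_{jk}+1$ for $k\in N_j^-$. Put $\ell_j=n_j$ for ARX and ARMAX, $\ell_j=0$ for FIR, and $\ell_k=0$ elsewhere. Let $\Gamma(\ell)$ be the covariance matrix of the $D=|\ell|=\sum_k\ell_k$ signals $w_k(t+\tau)$, $0\le\tau<\ell_k$.

For a vector $h$ of nonnegative integers, $\cP_h$ denotes the space of row vectors of complex polynomials whose $k$-th entry has degree less than $h_k$; that entry is zero if $h_k=0$. We view the kernel $\cN$ of $\Gamma(\ell)$ as a subspace of $\cP_\ell$. To each $p\in\cP_\ell$ we attach the rational vector
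\[
y=pP^{-1},\qquad\text{so that}\qquad p(q)w=\sum_s y_s(q)A_s(q)u_s .
\]
By Parseval's formula, $p\in\cN$ if
\begin{equation}\label{eq:kernel}
y_s\equiv0\quad(s\in\cV),\qquad y_s(\zeta)=y_s(1/\zeta)=0\quad(s\in\cR,\ \zeta=e^{\mathrm i\omega},\ \omega\text{ a frequency of }u_s).
\end{equation}
The converse holds when no $A_s$ vanishes at these points, and in particular for generic frequencies.

\begin{proposition}\label{prop:direct}
Under Assumption~\ref{ass} and for generic coefficients, the direct method is consistent for $\theta$ if and only if $\cN=0$. It is consistent for $G_{ji}$ if and only if $p_i=p_j=0$ for all $p\in\cN$. If the latter condition fails, then a stable network with the same structure and a different $G_{ji}$ produces the same signals.
\end{proposition}

\begin{proof}
Let $\Delta$ denote the deviation from the true polynomials, and put $p_j=\Delta A_j$ and $p_k=-\Delta B_{jk}$. Then $C(q,\theta)(\varepsilon-e)=p(q)w-\Delta C\,e$. By item 1 of Assumption~\ref{ass}, $\varepsilon(t)-e(t)$ does not depend on $e(t)$. Hence $\theta$ is a minimizer if and only if $p(q)w=\Delta C\,e$ in mean square.

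The part of this identity driven by $e$ gives $y_j=\Delta C/C$, with the true $C$. The poles of $y_j$ are roots of $\det P$, which is coprime with a generic $C$ in the ARMAX case. Since $\deg\Delta C<n_j$, we get $\Delta C=0$. The minimizers therefore correspond to the real vectors $p\in\cN$.

Such a vector leaves $G_{ji}$ unchanged only if $p_i=p_j=0$, because $A_j$ and $B_{ji}$ are coprime. Finally, adding a small multiple of $p$ to row $j$ of $P$, with the same $C$ and $e$, preserves stability and leaves the equations satisfied by the same $w$.
\end{proof}

\section{A motivating case study}\label{sec:case}

Let node $j$ have three in-neighbours $1,2,3$, and let the three modules $G_{jl}$ be FIR with four coefficients each. The loops are closed by first-order modules:
\[
w_l=\frac{g_l}{q-a_l}\,w_j+r_l,\qquad l=1,2,3 .
\]
The only noise is $v_j$, and each $r_l$ is one sinusoid, of frequency $\omega_l$. There are $D=12$ parameters. For distinct $a_l$ and nonzero $g_l$, the condition $y_j\equiv0$ means that
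\[
p_l=(z-a_l)y_l,\qquad y_l\text{ a polynomial of degree at most }2,\qquad g_1y_1+g_2y_2+g_3y_3=0 .
\]
The noise thus leaves six directions undetermined. The sinusoids contribute six spectral lines, evenly spread over the nodes, so one would expect the experiment to be informative.

It never is. The three polynomials $Q_l=z^2-2z\cos\omega_l+1$ lie in the span of $z^2+1$ and $z$. Hence $\sum_l g_l\gamma_lQ_l=0$ for some $\gamma\ne0$, and $y_l=\gamma_lQ_l$ satisfies \eqref{eq:kernel}. The matrix $\Gamma$ is singular for all frequencies, amplitudes and phases.

\section{The new condition}\label{sec:new}

The condition is expressed on the time-unrolled graph of the network. Graphs of this type are classical in structural controllability. There, counts of disjoint paths are known to overestimate some ranks of time-invariant systems \cite{Poljak92}.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
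\item The \emph{unrolled graph} has vertices $(l,t)$, $t\ge0$. If $t\ge n_l$, then $(l,t)$ receives an edge from $(l,t-n_l+\tau)$ for $0\le\tau<n_l$, and from $(k,t-n_l+\tau)$ for $k\in N_l^-$ and $0\le\tau\le m_{lk}$. This graph is acyclic.
\item The \emph{targets} are the $D$ vertices $(k,t)$ with $t<\ell_k$.
\item For $s\in\cV\cup\cR$, the set $F_s$ consists of all vertices $(s,t)$, together with the vertices $(l,t)$, $t<n_l$, of every node $l$ that is reachable from $s$ in the network.
\item $b(\ell)$ is the largest number of vertex-disjoint paths that end at targets, under the following rule. Each path is charged to an excited node $s$ and starts in $F_s$, and at most $2\rho_s$ paths are charged to a node $s\in\cR$. A path may consist of one vertex.
\end{itemize}

The number $b(\ell)$ is obtained from one maximum flow computation, in which only the vertices with $t<\max_k\ell_k$ matter.

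We say that a node $l\notin\cV$ \emph{has zeros} if $m_{lk}\ge1$ for all $k\in N_l^-$. We call $l\notin\cV$ a \emph{summing node} if it is the only out-neighbour of some node that has zeros. The second notion accommodates modules with individual denominators, as described in section~\ref{sec:problem}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\ell$ be any vector of window lengths supported on $N_j^-\cup\{j\}$. Then $\rank\Gamma(\ell)\le b(\ell)$. For generic coefficients and frequencies,
\[
\rank\Gamma(\ell)=b(\ell)
\]
in each of the following two cases:
\begin{itemize}
\item[(a)] $\cR$ contains at most two nodes;
\item[(b)] every node is reachable from $\cV$, and every node outside $\cV$ has zeros or is a summing node.
\end{itemize}
\end{theorem}

Since $j\in\cV$, case (b) includes every strongly connected network in which the modules that do not enter $j$ have a finite zero.

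\begin{corollary}\label{cor:main}
In case (a) or (b), for generic coefficients and frequencies and with the windows of section~\ref{sec:direct}, the direct method is consistent for $\theta$ if and only if $b(\ell)=D$. It is consistent for $G_{ji}$ if and only if
\[
b(\ell)=b(\ell')+\ell_i+\ell_j,
\]
where $\ell'$ is $\ell$ with its entries $i$ and $j$ set to zero.
\end{corollary}

\begin{proof}
The vectors of $\cN$ with $p_i=p_j=0$ form the kernel of $\Gamma(\ell')$. Compare the two dimensions and apply Proposition~\ref{prop:direct}.
\end{proof}

To prove the theorem we first compute the rank under broadband excitation. We then study the conditions imposed by the sinusoids.

\subsection{Broadband excitation}

Let $M$ be a polynomial matrix with rows indexed by $I$. It has a prescribed zero pattern, and each remaining entry $M_{lk}$ has a prescribed degree $d_{lk}\ge0$. For vectors $h,\ell,\delta$ of nonnegative integers, put
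\begin{align*}
K(h,\ell)&=\{y\in\cP_h:\ yM\in\cP_\ell\},\\
\mu_k(\delta)&=\max\big(\{\ell_k\}\cup\{\delta_l+d_{lk}:\ \delta_l>0,\ M_{lk}\ne0\}\big),\\
\chi(\delta)&=|\delta|-|\mu(\delta)|+|\ell| .
\end{align*}

\begin{lemma}\label{lem:syl}
If the coefficients of $M$ are algebraically independent, then
\[
\dim K(h,\ell)=\max_{0\le\delta\le h}\chi(\delta).
\]
Every maximizer $\delta$ satisfies
\begin{equation}\label{eq:onto}
K(h,\ell)\subseteq\cP_\delta,\qquad \cP_\delta M+\cP_\ell=\cP_{\mu(\delta)} .
\end{equation}
\end{lemma}

Related rank results are known for matrices with given row degrees and no zero pattern \cite{DV17}, and for block triangular Toeplitz matrices \cite{Reissig13}. The version needed here is proved in the Appendix. We apply it to matrices $P_Z$ made of the rows of $P$ in a set $Z$ disjoint from $\cV$. It does not matter that the $A_l$ are monic, since each row can be multiplied by a new independent constant.

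For $S\subseteq\cR$, let
\[
\cN_S(\ell)=\{p\in\cP_\ell:\ y_s\equiv0\text{ for all }s\in\cV\cup S\},\qquad c_S(\ell)=\dim\cN_S(\ell).
\]
Let $b_S$ be the largest number of vertex-disjoint paths from $\bigcup_{s\in\cV\cup S}F_s$ to the targets.

\begin{lemma}\label{lem:broad}
We have $c_S(\ell)\ge D-b_S$, with equality for generic coefficients. Suppose moreover that the coefficients are generic and that every node is reachable from $X=\cV\cup S$. Let $Z$ be the complement of $X$. Then, for $M=P_Z$ and all large $h$, the map $p\mapsto y_Z$ is an isomorphism from $\cN_S(\ell)$ onto $K(h,\ell)$.
\end{lemma}

\begin{proof}
A node $k$ that is not reachable from $X$ contributes $\ell_k$ to both $c_S$ and $D$, and it lies on no path. We may therefore delete all such nodes. A vector $p\in\cP_\ell$ lies in $\cN_S$ if and only if $p=y_ZP_Z$ for some rational $y_Z$.

By Menger's theorem, some set of $b_S$ vertices separates the targets from the starting vertices. A vertex $(l,t)$ that is not a starting vertex has $l\in Z$ and $t\ge n_l$. Identify it with the vector $z^te_l$, where $e_l$ is the $l$-th unit row vector. Modulo $z^{t-n_l}$ times row $l$ of $P$, it is a combination of its predecessors. By recursion, every target is a combination of the separating vertices, modulo polynomial combinations of the rows of $P_Z$. Hence $D-c_S\le b_S$.

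Now let the coefficients be generic. We claim that $P_Z(z_0)$ has full row rank at every $z_0\in\mathbb C$. Suppose that $xP_Z(z_0)=0$, where $x\ne0$ has support $Y$. Then $\det P_{YY}(z_0)=0$. This determinant has simple roots, because it does when all the $B_{lk}$ vanish. The left kernel of $P_{YY}(z_0)$ is therefore a line. After scaling, $x$ and $z_0$ are algebraic over the coefficients of $P_{YY}$. By reachability, some node $k\notin Y$ has an edge into $Y$. Column $k$ then gives $\sum_{l\in Y}x_lB_{lk}(z_0)=0$, which contradicts the independence of the coefficients of the $B_{lk}$. This proves the claim.

It follows that $y_Z$ has no finite pole, since its leading Laurent coefficient at a pole would be a left null vector of $P_Z$. This gives the isomorphism, and by Lemma~\ref{lem:syl} we have $c_S=\chi(\delta)$ for some $\delta$.

Let $E$ be the set of vertices $(k,t)$ with $t<\mu_k(\delta)$. Let $E_0\subseteq E$ consist of the vertices $(l,t)$ with $l\in Z$ and $n_l\le t<n_l+\delta_l$. The set $E$ contains the targets and all predecessors of $E_0$, and $E_0$ contains no starting vertex. On any path from a starting vertex to a target, the last vertex outside $E_0$ therefore lies in $E\setminus E_0$. Hence $b_S\le|\mu(\delta)|-|\delta|=D-c_S$.
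\end{proof}

Give the vertices of the unrolled graph unit capacity. Feed each set $F_s$ through one arc, of capacity $2\rho_s$ if $s\in\cR$ and of infinite capacity if $s\in\cV$. The max-flow min-cut theorem gives $b(\ell)=\min_{S\subseteq\cR}[b_S+2\rho(\cR\setminus S)]$. On $\cN_S$, the conditions \eqref{eq:kernel} amount to $2\rho(\cR\setminus S)$ equations. Therefore
\begin{equation}\label{eq:lower}
\dim\cN\ \ge\ \max_{S\subseteq\cR}\big[c_S(\ell)-2\rho(\cR\setminus S)\big]\ \ge\ D-b(\ell),
\end{equation}
and the second inequality is an equality for generic coefficients. This proves that $\rank\Gamma\le b(\ell)$. It remains to show that the first inequality is also an equality in cases (a) and (b).

\subsection{Sinusoidal excitation}

Let $V$ be a finite-dimensional space equipped with linear maps $y_l:V\to\mathbb C(z)$. A \emph{single} on $l$ is a functional $y_l(\eta)$. A \emph{pair} on $l$ consists of two functionals $y_l(\zeta)$ and $y_l(1/\zeta)$. We consider finite families of singles and pairs whose points $\eta,\zeta$ are algebraically independent over a field over which $V$ and the $y_l$ are defined. A \emph{dependency} is a nontrivial linear combination of these functionals that vanishes on $V$.

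\begin{lemma}\label{lem:points}
Let $K$ be the common kernel of such a family.
\begin{itemize}
\item[(i)] If $y_l$ is not identically zero on $K$, then no single on $l$ occurs in a dependency.
\item[(ii)] If $y_l(K)$ contains $f$ and $(z-\xi)f$ for some $f\ne0$ and $\xi\in\mathbb C$, then no functional of a pair on $l$ occurs in a dependency.
\end{itemize}
\end{lemma}

\begin{proof}
Delete the single or the pair in question, and let $K'\supseteq K$ be the kernel of the remaining functionals. It suffices to show that the deleted functionals are independent on $K'$. The deleted point is transcendental over a field of definition of $K'$, so it suffices to show this for some value $t$ of that point. In case (i) this is clear. In case (ii), evaluating the two given functions at $t$ and $1/t$ gives the determinant $(1/t-t)f(t)f(1/t)\not\equiv0$.
\end{proof}

Part (i) is the usual argument behind the generic form of Rado's theorem. The next proposition is the main step. It shows that one single on each row forces the hypothesis of part (ii), whatever the number of pairs.

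Let $M$ be as in Lemma~\ref{lem:syl}, let $V=K(h,\ell)$, and write $V_U=\{y\in V:y_U=0\}$ for $U\subseteq I$. We say that two rows are \emph{tied} if they carry the only two nonzero entries of a column whose window length is zero.

\begin{proposition}\label{prop:pairs}
Let $I^*\subseteq I$ be such that every row outside $I^*$ is tied to a row in $I^*$. Place one single on each row of $I^*$ and $\rho_l\ge0$ pairs on each row $l$. Let $K\subseteq V$ be the common kernel, and let $U$ be the set of rows that vanish identically on $K$. Then
\[
\dim K=\dim V_U-|I^*\setminus U|-2\rho(I\setminus U).
\]
\end{proposition}

\begin{proof}
The space $K$ is cut out of $V_U$ by the functionals on the rows outside $U$. We must show that these have no dependency on $V_U$. By Lemma~\ref{lem:points}(i), no single occurs in one. Let $S$ be the set of rows outside $U$ that carry a pair occurring in a dependency, and suppose that $S\ne\emptyset$.

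Let $W\supseteq K$ be the kernel in $V_U$ of all the pairs on $S$. Let $I_1\supseteq U\cup S$ be the set of rows that vanish identically on $V_{U\cup S}$, so that $V_{I_1}=V_{U\cup S}$. Fix $\xi\in\mathbb C$, different from all the $\zeta^{\pm1}$ and from the roots of the nonzero entries of $M$.

\emph{Step 1: there is $y\in W$ with $y_{I_1}\ne0$ and $y_{I_1}(\xi)=0$.}
Let $n$ be the number of rows in $(I^*\cap I_1)\setminus U$. The $n$ singles on these rows occur in no dependency, so they are independent on $W$. They depend only on $y_{I_1}$. They vanish on $K$, whose restriction to $I_1$ is nonzero because $S\subseteq I_1\setminus U$. The restriction of $W$ to $I_1$ thus has dimension at least $n+1$. Hence some $y\in W$ has $y_{I_1}\ne0$ and $y_k(\xi)=0$ for all $k\in I^*\cap I_1$.

Let $l\in I_1\setminus I^*$ be tied to $k\in I^*$ through column $c$. The identity $y_kM_{kc}+y_lM_{lc}=0$ holds on all of $V$. It shows first that $k\in I_1$, and then that $y_l(\xi)=0$.

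\emph{Step 2: there is $y'\in V$ with $y_{I_1}=(z-\xi)y'_{I_1}$.}
Apply Lemma~\ref{lem:syl} to $V_{I_1}$, that is, with $h$ set to zero on $I_1$. Let $\delta$ be a maximizer. It vanishes on $I_1$. No other row vanishes on $V_{I_1}$, so \eqref{eq:onto} gives $\delta_l\ge1$ for $l\notin I_1$.

Put $p=yM\in\cP_\ell$ and $\tilde y=(y-y(\xi))/(z-\xi)\in\cP_h$. Then
\[
\tilde yM=\frac{p-p(\xi)}{z-\xi}-y(\xi)\,\frac{M-M(\xi)}{z-\xi}.
\]
The first term lies in $\cP_\ell$. The second lies in $\cP_{\mu(\delta)}$, because $y(\xi)$ is supported on rows with $\delta_l\ge1$. By \eqref{eq:onto} there is $x\in\cP_\delta$ with $(\tilde y+x)M\in\cP_\ell$. Since $x_{I_1}=0$, we can take $y'=\tilde y+x$.

\emph{Step 3: conclusion.}
Since $U\cup S\subseteq I_1$ and $\xi\ne\zeta^{\pm1}$, we have $y'\in W$. Since $y\notin V_{I_1}=V_{U\cup S}$, some $s\in S$ has $y_s=(z-\xi)y'_s\ne0$. Apply Lemma~\ref{lem:points}(ii) to $V_U$ and the family of pairs on $S$, whose kernel is $W$. It shows that no pair on $s$ occurs in a dependency of this family. But every dependency involves only this family, so this contradicts $s\in S$.
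\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in case (b)]
Let $I$ be the complement of $\cV$, and let $M=P_I$. By Lemma~\ref{lem:broad}, for large $h$ the space $\cN$ is isomorphic to the subspace of $V=K(h,\ell)$ defined by the pairs in \eqref{eq:kernel}. Let $I^*$ be the set of nodes that have zeros. All nonzero entries of their rows have degree at least one.

We specialize $M$, which cannot decrease the dimension of this subspace. For $l\in I^*$ we take row $l$ to be $(z-\eta_l)M'_l$, where the degrees in $M'_l$ are lower by one. For the other rows we put $M'_l=M_l$. The $\eta_l$, the coefficients of $M'$ and the points $\zeta$ are chosen algebraically independent. Primes will refer to $M'$.

Substitute $y'_l=(z-\eta_l)y_l$ for $l\in I^*$, and let $h'$ be $h$ increased by one on $I^*$. The specialized subspace becomes the subspace of $V'=K'(h',\ell)$ defined by the same pairs and by the singles $y'_l(\eta_l)$, $l\in I^*$.

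A row $l\notin I^*$ is a summing node, so it is the only out-neighbour of some $k\in I^*$. Since $k\ne j$ and $l\ne j$, we have $\ell_k=0$, and column $k$ ties $l$ to $k$. Proposition~\ref{prop:pairs} therefore gives a set $U$ with
\[
\dim\cN\le\dim V'_U-|I^*\setminus U|-2\rho(\cR\setminus U).
\]
By Lemma~\ref{lem:syl}, $\dim V'_U=\chi'(\delta')$ for some $\delta'\le h'$ that vanishes on $U$. Put $\delta_l=\max(\delta'_l-1,0)$ on $I^*$ and $\delta_l=\delta'_l$ elsewhere. Then $\mu(\delta)\le\mu'(\delta')$ and $|\delta|\ge|\delta'|-|I^*\setminus U|$. With $S=U\cap\cR$ we obtain
\[
\dim V'_U-|I^*\setminus U|\le\chi(\delta)\le\dim V_U\le c_S(\ell).
\]
Hence $\dim\cN\le c_S(\ell)-2\rho(\cR\setminus S)$, and equality holds throughout \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in case (a)]
Let $\cR=\{s_1,s_2\}$; with fewer nodes, the corresponding conditions are omitted. Let $I$ be the complement of $\cV$. On $\cN_\emptyset(\ell)$ we have $y_I=p_IP_{II}^{-1}$, so $\hat y_s=y_s\det P_{II}$ is a polynomial. The space $\cN_\emptyset(\ell)$ and the maps $\hat y_s$ depend only on $P_I$.

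The pairs on $s$ say that $\hat y_s$ is divisible by $\prod_\zeta(z-\zeta)(z-1/\zeta)$. The remainder of this division is a Laurent polynomial in the points $\zeta$. Specialize these points to $1$ at $s_1$ and to $-1$ at $s_2$. Then $\dim\cN$ is at most the dimension of the subspace on which $\hat y_{s_1}$ vanishes to order $2\rho_{s_1}$ at $1$ and $\hat y_{s_2}$ vanishes to order $2\rho_{s_2}$ at $-1$.

This last dimension is the same for all generic $P_I$. Take $\alpha,\beta$ algebraically independent over the coefficients. The substitution $z\mapsto\alpha z+\beta$ preserves $\cP_\ell$ and, after the rows are rescaled, it preserves the genericity of $P_I$. We may therefore replace the points $\pm1$ by the algebraically independent points $\beta\pm\alpha$.

Linearly independent polynomials have a nonzero Wronskian. Hence, on a subspace $W$, the vanishing of $\hat y_s$ to order $2\rho_s$ at a point transcendental over a field of definition of $W$ and $\hat y_s$ leaves the dimension
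\[
\max\{\dim W-2\rho_s,\ \dim(W\cap\ker\hat y_s)\}.
\]
Apply this to $s_2$, on the subspace defined by the conditions at $s_1$. Then apply it to $s_1$ in each of the two resulting terms. This gives $\dim\cN\le\max_S[c_S(\ell)-2\rho(\cR\setminus S)]$.
\end{proof}

\subsection{Arbitrary networks, and the topology that must be known}

Outside cases (a) and (b), the pairing of the spectral lines costs at most one lag. Let $\ell^+$ be obtained from $\ell$ by adding one to each nonzero entry.

\begin{theorem}\label{thm:any}
Let Assumption~\ref{ass} hold, with arbitrary coefficients.
\begin{itemize}
\item[(i)] If $\Gamma(\ell)$ is nonsingular, then $c_S(\ell)\le2\rho(\cR\setminus S)$ for every $S\subseteq\cR$.
\item[(ii)] If $c_S(\ell^+)\le2\rho(\cR\setminus S)+1$ for every $S\subseteq\cR$ with $c_S(\ell)>0$, then $\Gamma(\ell)$ is nonsingular for generic frequencies.
\end{itemize}
In particular, for generic coefficients and frequencies, $b(\ell)=|\ell|$ is necessary and $b(\ell^+)\ge|\ell^+|-1$ is sufficient for $\Gamma(\ell)$ to be nonsingular.
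\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:lower}. For (ii), suppose that $0\ne p\in\cN$, and let $S$ be the set of nodes $s\in\cR$ at which $y_s\equiv0$ for this $p$. Then $c_S(\ell)>0$. Both $p$ and $zp$ lie in $\cN_S(\ell^+)$ and are annihilated by the pairs on $\cR\setminus S$. By Lemma~\ref{lem:points}(ii), these pairs have no dependency on $\cN_S(\ell^+)$. Hence $c_S(\ell^+)\ge2\rho(\cR\setminus S)+2$, contrary to the hypothesis. The last statement follows from the second relation in \eqref{eq:lower}, which is generically an equality.
\end{proof}

The proofs of (i) and (ii) do not use the parametrization \eqref{eq:net}. With $y=p(I-G)^{-1}$ they apply to every stable network of rational modules, including networks with FIR modules such as that of \cite{GBS18}.

We turn to the third question of the introduction. Call a node \emph{near} if it starts a path, possibly of one node, that ends at a node with $\ell_k>0$ and along which the orders $n_l$ add up to less than $D$. If all $n_l\ge1$, the near nodes lie within $D$ edges of $j$, whatever the size of the network.

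\begin{theorem}\label{thm:local}
For a given $\ell$, the number $b(\ell)$ is determined by the following data:
\begin{itemize}
\item the orders, in-neighbours and numerator degrees of the near nodes;
\item for each excited node, its type, its number of sinusoids, and its location if it is near;
\item for each excited node, which of the near nodes, of their in-neighbours and of the nodes with $\ell_k>0$ it reaches.
\end{itemize}
\end{theorem}

\begin{proof}
Take generic coefficients. By \eqref{eq:lower}, it suffices to determine each $c_S(\ell)$. By the proof of Lemma~\ref{lem:broad}, it then suffices to show that $\chi$ has a maximizer supported on near nodes. Take a maximizer $\delta$ with $|\delta|$ minimal, and suppose that its support $Y$ is not empty.

Then $\chi(\delta)>\chi(0)=0$. Since $\mu_l(\delta)\ge\delta_l+n_l$ on $Y$, we have $\chi(\delta)\le\sum_{l\in Y}(\ell_l-n_l)$. Hence $\sum_{l\in Y}n_l<D$.

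Let $Y'$ consist of the nodes of $Y$ that have no path inside $Y$ to a node with $\ell_k>0$. Every out-neighbour in $Y$ of a node of $Y'$ lies in $Y'$. Setting $\delta$ to zero on $Y'$ therefore lowers each $\mu_l$, $l\in Y'$, from at least $\delta_l$ to zero, and raises no other $\mu_k$. This does not decrease $\chi$. By minimality $Y'$ is empty, so all nodes of $Y$ are near.
\end{proof}

\noindent\textbf{Comment.} A distant excitation matters only through its richness and the set of local nodes that it reaches. Moreover, paths found in a known part of the network remain valid when nodes and edges are added. In cases (a) and (b), a family of $D$ such paths therefore certifies the experiment for generic coefficients and frequencies.

\section{The case study revisited}\label{sec:revisited}

We return to the network of section~\ref{sec:case}, now with FIR modules $G_{jl}$ of $\lambda$ coefficients each and with $\rho_l\ge0$ sinusoids at node $l$. The feedback modules have order $n<\lambda$ and numerator degree $n-1$. Their coefficients and the frequencies are generic.

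The space $\cN_\emptyset$ is described by $\deg y_l<\lambda-n$ and $\sum_lB_{lj}y_l=0$. By Lemma~\ref{lem:syl}, its dimension is $\max(2\lambda-3n+1,0)$. The dimension drops to $\max(\lambda-2n+1,0)$ if one $y_l$ is set to zero, and to $0$ if two are. Hence $b(\ell)=D$ if and only if
\begin{equation}\label{eq:star}
2(\rho_1+\rho_2+\rho_3)\ge2\lambda-3n+1,\qquad 2(\rho_k+\rho_l)\ge\lambda-2n+1\quad\text{for all }k\ne l .
\end{equation}

For $n\ge2$ we are in case (b), and \eqref{eq:star} lists exactly the informative allocations. No external excitation is needed if and only if $2\lambda\le3n-1$. One excited node can be enough if and only if $\lambda\le2n-1$.

For instance, let $n=3$ and $\lambda=7$. The 21 parameters are estimated consistently with the allocations $(1,1,1)$ and $(2,1,0)$, with no spectral line to spare. No signal applied at node 1 alone achieves this. In both successful experiments the spectral density of $(w_1,w_2,w_3)$ has rank one almost everywhere.

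The network of section~\ref{sec:case} has $n=1$ and $\lambda=4$. The allocation $(1,1,1)$ satisfies \eqref{eq:star} but is not informative. Thus the bound of two nodes in (a) cannot be raised, and the requirement of zeros in (b) cannot be removed. The allocation $(2,2,0)$ is informative for that network, by case (a).

\section{Conclusions}

We have given a path condition that says where to excite a network, and with how many sinusoids at each node, for the direct method to be consistent with an FIR, ARX or ARMAX model. It involves only the graph and the degrees, and it is checked by a maximum flow. Apart from reachability, it depends only on a neighbourhood of the module.

For generic coefficients and frequencies, the condition is necessary and sufficient in the two cases of Theorem~\ref{thm:main}. In the other cases it locates the largest identifiable model to within one lag. We have not settled whether the reachability hypothesis of case (b) can be dropped. The results concern consistency only: an experiment that barely meets the condition may still give estimates of large variance.

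\begin{thebibliography}{99}

\bibitem{BCVH23} X. Bombois, K. Colin, P.M.J. Van den Hof and H. Hjalmarsson. On the informativity of direct identification experiments in dynamical networks. \emph{Automatica}, 148:110742, 2023.

\bibitem{CBBM20} K. Colin, X. Bombois, L. Bako and F. Morelli. Data informativity for the open-loop identification of MIMO systems in the prediction error framework. \emph{Automatica}, 117:109000, 2020.

\bibitem{DV17} F.M. Dopico and P. Van Dooren. Robustness and perturbations of minimal bases II: the case with given row degrees. arXiv:1712.03816, 2017.

\bibitem{Edmonds67} J. Edmonds. Systems of distinct representatives and linear algebra. \emph{J. Res. Nat. Bur. Standards}, 71B:241--245, 1967.

\bibitem{GB15} M. Gevers and A.S. Bazanella. Identification in dynamic networks: identifiability and experiment design issues. \emph{Proc. 54th IEEE Conf. Decision and Control}, 2015.

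\bibitem{GBBM09} M. Gevers, A.S. Bazanella, X. Bombois and L. Mi\v{s}kovi\'c. Identification and the information matrix: how to get just sufficiently rich? \emph{IEEE Trans. Automatic Control}, 54(12):2828--2840, 2009.

\bibitem{GBS18} M. Gevers, A.S. Bazanella and G.V. da Silva. A practical method for the consistent identification of a module in a dynamical network. arXiv:1811.01943, 2018.

\bibitem{HMA26} A. Hansson, J.V.G. da Mata and M.S. Andersen. Informativity and identifiability for identification of networks of dynamical systems. arXiv:2602.20107, 2026.

\bibitem{HGB19} J.M. Hendrickx, M. Gevers and A.S. Bazanella. Identifiability of dynamical networks with partial node measurements. \emph{IEEE Trans. Automatic Control}, 64(6):2240--2253, 2019.

\bibitem{IKQS15} G. Ivanyos, M. Karpinski, Y. Qiao and M. Santha. Generalized Wong sequences and their applications to Edmonds' problems. \emph{J. Comput. Syst. Sci.}, 81(7):1373--1386, 2015.

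\bibitem{Ljung99} L. Ljung. \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.

\bibitem{Lovasz77} L. Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, pp.~45--86. Academic Press, 1977.

\bibitem{Poljak92} S. Poljak. On the gap between the structural controllability of time-varying and time-invariant systems. \emph{IEEE Trans. Automatic Control}, 37(12):1961--1965, 1992.

\bibitem{Rado42} R. Rado. A theorem on independence relations. \emph{Quart. J. Math.}, 13:83--89, 1942.

\bibitem{Reissig13} G. Rei{\ss}ig. On the maximum rank of Toeplitz block matrices of blocks of a given pattern. arXiv:1305.4277, 2013.

\bibitem{VdH13} P.M.J. Van den Hof, A. Dankers, P.S.C. Heuberger and X. Bombois. Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates. \emph{Automatica}, 49(10):2994--3006, 2013.

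\bibitem{VR20} P.M.J. Van den Hof and K.R. Ramaswamy. Path-based data-informativity conditions for single module identification in dynamic networks. \emph{Proc. 59th IEEE Conf. Decision and Control}, 2020.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:syl}}

Multiplication by $M$ maps $\cP_\delta$ to $\cP_{\mu(\delta)}/\cP_\ell$. Hence $\dim K(h,\ell)\ge\chi(\delta)$ for every $\delta\le h$, and equality implies \eqref{eq:onto}. It remains to find $\delta\le h$ with $\dim K(h,\ell)\le\chi(\delta)$. We use induction on the sum of the degrees $d_{lk}$, for all $h$ and $\ell$ at once.

\medskip\noindent\emph{Constant matrices.}
Suppose that all degrees are zero. The equations for the coefficients of $z^t$ then decouple. They involve the rows with $h_l>t$ and the columns with $\ell_k\le t$. The generic rank of this submatrix is its term rank \cite{Edmonds67}. By K\"onig's theorem, its left kernel has dimension $|X_t|-|J_t|$, where $X_t$ is some set of its rows and $J_t$ is the set of its columns with a nonzero entry in $X_t$.

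Let $\delta_l\le h_l$ be the number of indices $t$ with $l\in X_t$. If $M_{lk}\ne0$, then $k\in J_t$ for at least $\delta_l-\ell_k$ values of $t$. Thus $\sum_t|J_t|\ge|\mu(\delta)|-|\ell|$, and $\dim K(h,\ell)\le\chi(\delta)$.

\medskip\noindent\emph{Induction step.}
Choose an entry $(l,k)$ of degree $d\ge1$, and let $M'$ be $M$ with the leading term of this entry removed. Primes refer to $M'$. Put $\kappa=\dim K'(h,\ell)=\max_{\delta\le h}\chi'(\delta)$. We have $\chi\ge\chi'-1$, and
\begin{equation}\label{eq:same}
\chi(\delta)=\chi'(\delta)\quad\text{if}\quad\delta_l=0\ \text{ or }\ \delta_l+d\le\mu'_k(\delta).
\end{equation}
Since $M'$ is a specialization of $M$, we have $\dim K(h,\ell)\le\kappa$. If the inequality is strict, we are done. Suppose therefore that $\dim K(h,\ell)=\kappa$. We shall find a maximizer of $\chi'$ to which \eqref{eq:same} applies. The argument follows a chain of vectors similar to a Wong sequence \cite{IKQS15}.

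Replace the removed coefficient by a variable $\epsilon$. The linear system that defines $K(h,\ell)$ has the same rank at $\epsilon=0$ as over $\mathbb C(\epsilon)$. By Cramer's rule, every $y^0\in K'(h,\ell)$ extends to a formal solution $\sum_n\epsilon^ny^n$ with $y^n\in\cP_h$. This means that
\begin{equation}\label{eq:chain}
y^{n+1}M'+z^dy^n_l\,e_k\in\cP_\ell\qquad(n\ge0).
\end{equation}
Let $H\le h_l$ be the least nonnegative integer such that $\deg y^n_l<H$ for all such series and all $n$. Let $\bar h$ be $h$ with $h_l$ replaced by $H$. Then $K'(\bar h,\ell)=K'(h,\ell)$. By induction, some $\delta\le\bar h$ has $\chi'(\delta)=\kappa$. Among these, choose one for which $g=\delta_l$ is largest.

If \eqref{eq:same} applies to $\delta$, we are done. Otherwise $g\ge1$ and $\mu'_k(\delta)=\sigma$, where $\sigma=g+d-1$.

Since $g\le H$, some series has a term with $\deg y^n_l\ge g-1$. Take the first such $n$ in that series. We claim that $y^n\in\cP_\delta$. For $n=0$ this is \eqref{eq:onto}. For $n>0$ we have $\deg z^dy^{n-1}_l<\sigma$, so \eqref{eq:chain} gives $y^nM'\in\cP_{\mu'(\delta)}$. By \eqref{eq:onto}, $y^n\in\cP_\delta+K'(h,\ell)=\cP_\delta$. This proves the claim, and it follows that $z^dy^n_l$ has degree exactly $\sigma$.

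Let $\bar\ell$ be $\ell$ with $\ell_k$ replaced by $\sigma+1$. Multiplication by $M'$ maps $K'(\bar h,\bar\ell)$ onto $\cP_{\bar\ell}/\cP_\ell$. Indeed, by \eqref{eq:onto} the space $\cP_\delta$ yields all $z^te_k$ with $t<\sigma$, and by \eqref{eq:chain} the vector $y^{n+1}\in\cP_{\bar h}$ yields a polynomial of degree $\sigma$. Hence
\[
\dim K'(\bar h,\bar\ell)=\kappa+\sigma+1-\ell_k .
\]
The induction hypothesis for $(\bar h,\bar\ell)$ shows that, for some $\gamma\le\bar h$, this dimension equals
\[
\chi'(\gamma)+\sigma+1-\ell_k-\max\{\sigma+1-\mu'_k(\gamma),\,0\},
\]
where $\chi'$ and $\mu'$ still refer to $\ell$. Since $\chi'(\gamma)\le\kappa$, we get $\chi'(\gamma)=\kappa$ and $\mu'_k(\gamma)\ge\sigma+1=g+d$. By the choice of $\delta$, we have $\gamma_l\le g$. Thus \eqref{eq:same} applies to $\gamma$, and $\chi(\gamma)=\kappa$. \qed

\end{document}
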